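# SUMS OF QUASI-CONCAVE FUNCTIONS

Claude

*Autonomous unpublished manuscript*

## I. INTRODUCTION

The problem studied here is to write a given function $f(x)$ of the vector $x=(x_1,\dots,x_n)$ in the form

$$f(x)=h(x)+g^1(x)+\dots+g^m(x),\tag{1.1}$$

where $h$ is concave, each $g^j$ is quasi-concave, and $m$ is as small as possible. K. J. Arrow and A. C. Enthoven [1, Part V] observed that quasi-concavity can be lost under addition, and that this limits the application of their programming theorems to such maximands as profit. Their observation suggests two questions. Which functions can be obtained by adding quasi-concave functions, and how many terms does it take?

A real-valued function $g$ is *quasi-concave* if all the sets $\{g\ge c\}$ are convex. We require no continuity of the terms in (1.1). Unless otherwise stated, the domain is a closed convex set $X$ with interior points. Let $L$ be the largest linear subspace with $X+L=X$, and let $\ell$ be its dimension. If $X$ is defined by non-negativity constraints on some of the variables, $\ell$ is the number of variables unrestricted in sign.

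Let $\rho(f)$ be the least $m$ in (1.1). Since concave terms can be merged, this is the least number of *non-concave* terms in a sum of quasi-concave functions equal to $f$. Let $\rho^*(f)$ be the least number of terms when all are counted. Then

$$\rho(f)\le\rho^*(f)\le\rho(f)+1.\tag{1.2}$$

On the unit cube, a function with bounded second derivatives is easily decomposed. For large $K$,

$$f(x)=\Big[f(x)-K\sum_i x_i^2\Big]+Kx_1^2+\dots+Kx_n^2\tag{1.3}$$

has the form (1.1) with $m=n$.¹ On the whole space each $x_i^2$ can be split into two monotonic parts, and one might expect $2n$ to be the general answer. But the method fails for as simple a function as $x_1^2x_2^2$, which cannot be made concave by subtracting functions of the separate variables. The correct number turns out to be

$$N=\begin{cases}n&\text{if }\ell=0,\\ 2n+\ell-1&\text{if }\ell\ge1.\end{cases}\tag{1.4}$$

We prove in Part II that $\rho(f)\le N$ whenever the gradient of $f$ is Lipschitz on bounded subsets of $X$. We prove in Part III that $\rho(f)=N$ for the polynomial $f(x)=|x|^4$, on every $X$. Thus the exact number is $n$ on the non-negative orthant and $3n-1$ on the whole space. Dropping the first non-negativity constraint costs $n$ further terms, and dropping each of the others costs one.

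Part IV shows that on the whole space the number falls to $2n$ if the gradient is globally Lipschitz. It also shows that, for $n\ge2$, no modulus of continuity of the gradient weaker than Lipschitz guarantees a finite decomposition, even locally. Part V gives economic interpretations. Part VI shows that the bordered determinants of [1], when none of them vanishes, give the exact number of terms needed near a point.

The closest earlier work concerns the opposite question, that of when a sum of functions of separate variables is itself quasi-concave. This was begun in [1], developed by Debreu and Koopmans [5] and by Crouzeix and Lindberg [3], and taken up recently by Lara [8]. We know of no earlier determination of the number of terms in (1.1).²

---

1. Subtracting a large convex function is the standard device in the theory of differences of convex functions; see Hartman [7]. We write $f_x$ for the gradient, $f_{xx}$ for the Hessian matrix, and $|x|$ for Euclidean length.

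2. Baryshnikov and Ghrist [2] count the terms needed to write a density as a sum of non-negative functions with contractible upper level sets. Their count is a topological invariant, whereas ours depends on convexity and permits terms of either sign.

## II. SUFFICIENT CONDITIONS FOR A DECOMPOSITION

An increasing function of a linear form is quasi-concave, and we shall need no other non-concave terms. The forms are supplied by a theorem of Gale [6] (see also [9, Section 3.5]): *for $n,\ell\ge1$ there are $2n+\ell-1$ vectors $\alpha^j$ in $\ell$-dimensional space, repetitions allowed, such that every $e\ne0$ satisfies $\alpha^j\cdot e>0$ for at least $n$ indices $j$.*

**Theorem 1:** *Let $f$ be differentiable on $X$, with $f_x$ Lipschitz on every bounded subset of $X$. Then there are non-zero vectors $a^1,\dots,a^N$ and an infinitely differentiable function $\phi$ of one variable, with $\phi'>0$, such that*

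$$h(x)=f(x)-\sum_{j=1}^N\phi(a^j\cdot x)\tag{2.1}$$

*is concave on $X$. In particular, $\rho(f)\le N$.*

**Proof:**

(a) *Choice of the vectors.*

Let $C$ be the recession cone of $X$. Then $C=L+C_0$, where $C_0=C\cap L^\perp$ is a closed convex cone containing no line. Choose $b\in L^\perp$ with $b\cdot e>0$ for every non-zero $e\in C_0$. If $\ell=0$, put $a^j=b$ for all $j$. If $\ell\ge1$, put $a^j=\alpha^j+b$, where the $\alpha^j$ are Gale's vectors in $L$.

Let $q(x)$ be the $n$th largest of the numbers $a^j\cdot x$. In either case $q$ is positive on the unit vectors of $C$. These form a compact set, so the property survives a small change in the $a^j$. We may therefore assume that every $n$ of the $a^j$ are linearly independent. There is then a $\sigma>0$ such that

$$\sum_{j\in S}(a^j\cdot d)^2\ge\sigma|d|^2\tag{2.2}$$

for every vector $d$ and every set $S$ of $n$ indices.

Choose $\kappa>0$ with $q>\kappa$ on the unit vectors of $C$. The set of $x\in X$ with $q(x)\le\kappa|x|$ is bounded, since every limiting direction of an unbounded sequence in $X$ lies in $C$. Hence, for some $\beta$,

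$$q(x)\ge\kappa|x|-\beta\qquad(x\in X).\tag{2.3}$$

(b) *Choice of $\phi$.*

Let $\Lambda(R)$ be the Lipschitz constant of $f_x$ on $X\cap\{|x|\le R\}$. Choose a positive, infinitely differentiable function $\phi''$, integrable at $-\infty$, with

$$\phi''(t)\ge\frac1\sigma\,\Lambda\Big(1+\frac{t+\beta}{\kappa}\Big)\qquad(t\ge-\beta).\tag{2.4}$$

Put $\phi'(t)=\int_{-\infty}^t\phi''$, and let $\phi$ be any primitive of $\phi'$.

By (2.3) and (2.4), at each $x\in X$ at least $n$ of the numbers $\phi''(a^j\cdot x)$ are no less than $\Lambda(1+|x|)/\sigma$, and the others are positive. By (2.2), the second derivative of $\sum\phi(a^j\cdot x)$ in any unit direction is at least $\Lambda(1+|x|)$. Along a segment in $X$, the first derivative of $h$ is Lipschitz, and its second derivative is therefore non-positive almost everywhere. Hence $h$ is concave, and the theorem is proved.

## III. NECESSARY CONDITIONS FOR A DECOMPOSITION

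The non-concave terms in Theorem 1 have parallel flat level surfaces. One might hope to save terms by bending the surfaces, or by letting the terms jump. The next theorem shows that in general nothing can be saved. We write $\lambda(x)$ for the least eigenvalue of $f_{xx}(x)$.

**Theorem 2:** *Let $f$ be twice continuously differentiable in the interior of $X$.*

(i) *If $\lambda(x)>0$ at some interior point, then $\rho(f)\ge n$.*

(ii) *If $f$ has a strict local minimum at an interior point, then $\rho^*(f)\ge n+1$.*

(iii) *If $\ell\ge1$ and $\lambda(x)\to\infty$ as $|x|\to\infty$, then $\rho(f)\ge2n+\ell-1$.*

For $f(x)=|x-x^0|^4$ we have $\lambda(x)\ge4|x-x^0|^2$, so that $\rho(f)=N$. Taking $x^0$ in the interior, we see also that when $\ell=0$ the greatest value of $\rho^*$ among the functions of Theorem 1 is $n+1$.

The main statement is (iii). We shall show that along every direction of $L$ at least $n$ of the terms $g^j$ must be unbounded above. The terms that are bounded above cannot simply be neglected, for they may tend to $-\infty$ at any rate and have large positive second derivatives on the way. We dispose of them by integrating along the direction in question, which makes them concave up to a controlled error.

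**Proof:** On a cube, a quasi-concave function is bounded below by its least value at a vertex. Since $f$ and $h$ are continuous in the interior of $X$, each term of (1.1) is then bounded on both sides on compact subsets of the interior. We use this fact throughout.

(a) *Approximation by staircases.*

A *staircase* is a function

$$s=\text{const}+\eta\,(1_{K_1}+\dots+1_{K_p}),\qquad\eta>0,\tag{3.1}$$

where the $K_i$ are bounded open convex sets and $K_i$ contains the closure of $K_{i+1}$. We claim that a bounded quasi-concave function $g$ on a compact convex set is the limit, almost everywhere, of a uniformly bounded sequence of staircases $s\ge g$.

Let $c=\inf g$. For each $i\ge1$ for which $S_i=\{g\ge c+i\eta\}$ is not empty, let $K_i$ consist of the points at distance less than $\delta/i$ from $S_i$. Then $s=c+\eta+\eta\sum1_{K_i}$ is a staircase, and $g\le s\le\sup g+\eta$. Moreover $s\le g+\eta$ outside the union of the sets $K_i\setminus S_i$. Since the boundary of a convex set is null, the measure of this union tends to zero with $\delta$. Take $\eta=2^{-k}$ and make the measure less than $2^{-k}$. The claim follows from the Borel–Cantelli lemma.

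This already gives (ii). Suppose that $f$ is a sum of $n$ quasi-concave functions, and let $B$ be a small closed ball about the minimum point. There are staircases $s^j$ lying above the terms on $B$, and an interior point $z$ of $B$, with

$$\sum_j s^j(z)<\min_{\partial B}f.\tag{3.2}$$

The set $\{s^j>s^j(z)\}$ is open and convex and omits $z$. Hence $s^j\le s^j(z)$ on some half-space $a^j\cdot(x-z)\le0$. Any $n$ such half-spaces have a ray from $z$ in common. Where this ray meets $\partial B$ we have $f\le\sum s^j\le\sum s^j(z)$, contrary to (3.2).

(b) *An inequality on a ball.*

Let $B$ be a closed ball of radius $r$. A function on $B$ has *property* (H) if it is lower semicontinuous and through each interior point there passes a hyperplane on which the function is concave near that point. Call $u$ an (H)-*limit* if it is the limit, almost everywhere, of a sequence of functions $\tilde u\ge u$ with property (H).

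Suppose that on $B$

$$F=H+u^1+\dots+u^k+E,\qquad k\le n-1,\tag{3.3}$$

where $H$ is concave and continuous, the $u^j$ are (H)-limits, and $|E|\le M$. Suppose also that $F$ is twice continuously differentiable and that all eigenvalues of $F_{xx}$ are at least $\mu>0$. We claim that

$$\mu r^2\le4M.\tag{3.4}$$

Let $z$ be an interior point at which all $k$ approximating sequences converge, and let $d$ be its distance from $\partial B$. For $0<\varepsilon<\mu$, form

$$W(x)=H(x)+\sum_j\tilde u^j(x)-F(z)-F_x(z)\cdot(x-z)-\tfrac12\varepsilon|x-z|^2 .$$

This function is lower semicontinuous, so it attains its minimum on $B$. At an interior point, the $k$ hyperplanes given by property (H) have a line in common. Along that line $W$ is strictly concave near the point, which therefore is not a minimum. So the minimum is on $\partial B$, and since $\tilde u^j\ge u^j$,

$$W(z)\ge\min_{\partial B}W\ge\tfrac12(\mu-\varepsilon)d^2-M .$$

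Along the approximating sequences $W(z)$ tends to $-E(z)\le M$. Letting $\varepsilon$ tend to zero and $z$ to the center, we obtain (3.4).

A staircase has property (H). Indeed, a point lies on the boundary of at most one $K_i$; the indicator of that set vanishes on a supporting hyperplane, and the other indicators are locally constant. By (a), bounded quasi-concave functions are (H)-limits. Statement (i) now follows from (3.4), applied on a small ball with $F=f$ and $M=0$.

(c) *Integration along a half-cylinder.*

Let the closed ball $B'$ with center $x^0$ and radius $3r$ lie in the interior of $X$, and let $B$ be the concentric ball of radius $r$. Let $e$ be a unit vector of $L$. Give the point $x^0+y+(t-2r)e$, where $y\cdot e=0$, the coordinates $(y,t)$, and put

$$Z=\{|y|\le2r,\ t\ge0\},\qquad D=\{|y|\le2r,\ t=0\}.$$

Then $Z$ lies in the interior of $X$, its base $D$ in the interior of $B'$, and $B$ in the interior of $Z$. For a locally bounded quasi-concave function $g$ on $Z$, define

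$$Ig(y,t)=\int_0^t g(y,v)\,dv.\tag{3.5}$$

We need two properties of this operation. Both rest on the fact that the length of the parallel chords of a convex set is a concave function on the projection of the set.

*First, for every $T>0$ the function $Ig(x+Te)$ is an* (H)-*limit on $B$.*

For a bounded open convex set $K$, the number $I1_K(y,t)$ is the length of the chord over $(y,t)$ of the open convex set

$$\{(y,t,v):\ 0<v<t,\ (y,v)\in K\}.$$

Thus $I1_K$ is positive and concave on the projection $\hat K$ of this set, which is open and convex, and is zero elsewhere. In particular it is lower semicontinuous.

Now take a staircase (3.1). If $t>0$ and $(y,t)$ is in the closure of $\hat K_{i+1}$, then $(y,v)\in K_i$ for some $v$ in $[0,t]$. Since $K_i$ is open, $(y,t)\in\hat K_i$. Hence a point with $t>0$ lies on the boundary of at most one $\hat K_i$. The corresponding term $I1_{K_i}$ vanishes on a supporting hyperplane of $\hat K_i$, and all the other terms are concave near the point. So the integral of a staircase has property (H) on $B+Te$. Apply (a) on $Z\cap\{t\le T+3r\}$. By Fubini's theorem and bounded convergence, the integrals of the approximating staircases tend to $Ig$ almost everywhere, and they lie above it.

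*Second, if $g\ge c$ on $D$, then $I\min(g,c)$ is concave on $Z$.*

For $\gamma\le c$, let $l_\gamma(y,t)$ be the length of the chord over $(y,t)$ of the convex set

$$\{(y,t,v):\ (y,t)\in Z,\ 0\le v\le t,\ g(y,v)\ge\gamma\}.$$

Every such chord contains $v=0$. Hence the projection is all of $Z$, and $l_\gamma$ is concave on all of $Z$. The assertion follows from

$$I\min(g,c)=ct+\int_{-\infty}^c(l_\gamma-t)\,d\gamma,$$

in which the range of integration is effectively finite on bounded parts of $Z$.

(d) *The integrated inequality.*

Assume (1.1), and choose constants $c_j$ with $g^j\ge c_j$ on $D$. Suppose that there are a set $S$ of at most $n-1$ indices and a bounded measurable function $w\ge0$ such that

$$g^j(y,t)\le c_j+w(t)\quad\text{on }Z,\qquad j\notin S.\tag{3.6}$$

On $B$, the function $F(x)=\int_0^Tf(x+ve)\,dv$ has the form (3.3), with

$$H(x)=\int_0^Th(x+ve)\,dv+\sum_{j\notin S}I\min(g^j,c_j)(x+Te),$$

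$$u^j(x)=Ig^j(x+Te)\qquad(j\in S),$$

$$E(x)=\sum_{j\notin S}I\max(g^j-c_j,0)(x+Te)-\sum_{j=1}^mIg^j(x).$$

By (c), the $u^j$ are (H)-limits, and $H$ is concave in a neighborhood of $B$ and so continuous on $B$. The last sum in $E$ is bounded and does not depend on $T$. Therefore (3.4) gives

$$\min_{x\in B}\int_0^T\lambda(x+ve)\,dv\le A\Big(1+\int_0^{T+3r}w(t)\,dt\Big),\tag{3.7}$$

with $A$ independent of $T$.

(e) *Choice of the direction.*

Suppose that (iii) is false. Adding zero terms if necessary, let $m=2n+\ell-2$. Fix $B'$, and let $M_0$ be an upper bound for all the $g^j$ on it. The convex set $\{g^j>M_0\}$ is disjoint from $B'$. Hence there is a vector $a^j\ne0$ such that

$$g^j(x)>M_0\quad\text{implies}\quad a^j\cdot x\ge\max_{z\in B'}a^j\cdot z.\tag{3.8}$$

Choose a unit vector $e\in L$ orthogonal to $a^1,\dots,a^{\ell-1}$. There remain $2n-1$ indices. Replacing $e$ by $-e$ if necessary, we may assume that $S=\{j:a^j\cdot e>0\}$ has at most $n-1$ members.

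For $j\notin S$, (3.8) shows that $g^j\le M_0$ on $Z$, because $D$ is interior to $B'$. Thus (3.6) holds with a constant $w$, and the right side of (3.7) grows at most linearly in $T$. But $\lambda\to\infty$, so the left side divided by $T$ tends to infinity. This contradiction proves (iii).

Theorems 1 and 2 determine the greatest value of $\rho$ on every $X$. When $\ell\ge1$ they determine the greatest value of $\rho^*$ only to within one. On the whole space, for $n\ge2$, we have not decided whether it is $3n-1$ or $3n$.

## IV. EXTENSIONS OF THE THEOREMS

**(1) Restrictions on Growth.**

Fewer terms are needed if the second derivatives do not grow.

**Theorem 3:** *Let $X$ be the whole space, and let $\gamma$ be a positive, continuous, non-increasing function on $[0,\infty)$.*

(i) *If $f_x$ is Lipschitz on $X$, then $\rho(f)\le2n$.*

(ii) *If $f$ is twice continuously differentiable, no eigenvalue of $f_{xx}(x)$ exceeds $\gamma(|x|)$, and $\int_0^\infty\gamma<\infty$, then $\rho(f)\le n$.*

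(iii) *If $f$ is twice continuously differentiable, $\lambda(x)\ge\gamma(|x|)$, and $\int_0^\infty\gamma=\infty$, then $\rho(f)\ge2n$.*

(iv) *If $n\ge2$, the greatest value of $\rho^*$ among functions with Lipschitz gradient is $2n+1$.*

**Proof:** For (i), use (1.3) and write $x_i^2=\max(x_i,0)^2+\min(x_i,0)^2$. For (ii), take $\phi'(t)=\int_{-\infty}^t\gamma(|v|)\,dv$. Since $\gamma(|x_i|)\ge\gamma(|x|)$, the function $f-\sum\phi(x_i)$ is concave.

For (iii), assume (1.1). Let $P$ be a cube, and let $c_j$ be the minimum of $g^j$ on $P$, which is attained at a vertex. Call a unit vector $a$ *admissible* for $j$ and $P$ if $a\cdot x$ is bounded below on $\{g^j>c_j\}$. This convex set omits a point, so admissible vectors exist. Choose one, $a^j$, for each $j$, and let $e$ be a unit vector orthogonal to none of them. Place the ball $B'$ of Part III inside $P$.

If $a^j\cdot e<0$, then $g^j\le c_j$ on all but a bounded part of $Z$. So if fewer than $n$ of the numbers $a^j\cdot e$ were positive, (3.6) would hold with a function $w$ vanishing for large $t$. The right side of (3.7) would then be bounded, while the left side tends to infinity. Hence at least $n$ of these numbers are positive. The same holds for $-e$, and so $m\ge2n$.

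The upper bound in (iv) follows from (i). For the lower bound, let $f=|x|^2+\varphi$, where $\varphi\neq0$ is infinitely differentiable, has compact support, and is so small that $\lambda\ge1$. Suppose that $f=g^1+\dots+g^{2n}$.

By the preceding argument, exactly $n$ of the numbers $a^j\cdot e$ are positive whenever none is zero. Letting $e$ cross one of the hyperplanes $a^j\cdot e=0$, we see that each vector occurs among the $a^j$ as often as its negative. Hence $\sum a^j=0$ for every admissible choice, and so each $j$ has only one admissible vector. A vector admissible for a cube is admissible for every cube inside it. Therefore $a^j$ does not depend on $P$, and the closure of $\{g^j>c_j\}$ is always a half-space with inner normal $a^j$.

Let $a^j\cdot x>a^j\cdot x'$, and take a cube $P$ about $x$ so small that $a^j\cdot z>a^j\cdot x'$ for all $z\in P$. The minimizing vertex is not interior to the half-space just described, so $x'$ lies outside it. Thus $g^j(x')\le c_j\le g^j(x)$. It follows that, off countably many hyperplanes, $g^j$ is a monotonic function of $a^j\cdot x$.

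Choose non-zero vectors $\tau_j$ orthogonal to $a^j$. The product of the $2n\ge4$ directional derivatives $\partial_{\tau_j}$ annihilates each $g^j$ in the sense of distributions.³ It also annihilates $|x|^2$. But it cannot annihilate a non-zero function of compact support. This contradiction completes the proof.

For example, Theorems 1, 2 and 3 give, on the whole space,

$$\rho\big((1+|x|^2)^{p/2}\big)=\begin{cases}n&\text{if }0<p<1,\\2n&\text{if }1<p\le2,\\3n-1&\text{if }p>2.\end{cases}\tag{4.1}$$

**(2) Weakening the Differentiability Condition.**

In one variable, every continuously differentiable function is the sum of an increasing and a decreasing function. In several variables the Lipschitz condition of Theorem 1 cannot be replaced by a weaker modulus of continuity, however many terms are allowed.

**Theorem 4:** *Let $n\ge2$, and let $\omega$ be a positive non-decreasing function on $(0,\infty)$ with $\omega(t)/t\to\infty$ as $t\to0$. There is a continuously differentiable function $f$ on the whole space, satisfying*

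$$|f_x(x)-f_x(x')|\le\omega(|x-x'|)\qquad(x\ne x'),\tag{4.2}$$

*which is not a finite sum of quasi-concave functions on any ball.*

**Proof:** It suffices to treat $n=2$, since a decomposition of a function of $x_1,x_2$ can be restricted to a plane. By a *cell* we mean an open disc of diameter $\delta$ centered at a point of the lattice $\delta\mathbb Z^2$. For a smooth function $\psi$ with compact support in a cell, put $\|\psi\|=\max_{0\le i\le2}\delta^i\sup|D^i\psi|$, where $D^i\psi$ is the derivative of order $i$.

(a) *An estimate valid in most cells.*

Let $g$ be bounded and quasi-concave on a closed disc $U$, and let $\varepsilon>0$. We claim that there is a constant $C$ with the following property. For all small $\delta$, every cell in $U$, with at most $\varepsilon\delta^{-2}$ exceptions, has a unit vector $\tau$ such that

$$\Big|\int g\,\partial_\tau^2\psi\Big|\le C\delta^2\|\psi\|\tag{4.3}$$

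for all $\psi$ supported in that cell.

We may assume $0\le g\le1$. Let $K_i$ be the closure of $\{g\ge i\delta^2\}$, for $1\le i\le\delta^{-2}$, omitting the sets without interior. Almost everywhere, $g$ differs from $\delta^2\sum1_{K_i}$ by at most $\delta^2$. This difference contributes at most $\delta^2\|\psi\|$ to (4.3).

Let $A$ be a large constant, and put $\theta=A\sqrt\delta$. We discard three kinds of cells. The constants implied in the counts depend only on $U$.

First, each curve $\partial K_i$ has bounded length and total turning $2\pi$. Discard the cells in which the lengths and turnings of all these curves add up to more than $A$. There are $O(A^{-1}\delta^{-2})$ of them.

Next, suppose that a cell contains boundary points $z$ of $K$ and $z'$ of $K'$, where $K'\subset K$ are two of the sets, possibly the same. Suppose that outer unit normals $\nu,\nu'$ at these points make an angle $\beta\ge4\theta$. Fix one such choice for the cell. On $K'$ we have

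$$\nu\cdot(x-z')\le\delta,\qquad\nu'\cdot(x-z')\le0.\tag{4.4}$$

The cell is of the second kind if $\beta>\pi-4\theta$. Then $K'$ lies in a strip of width $O(\theta)$. All cells of this kind meet the largest of their sets $K'$, so they number $O(\theta\delta^{-2})$.

The cell is of the third kind if $4\theta\le\beta\le\pi-4\theta$. Consider the unit vectors on the arc from $\nu'$ to $\nu$ that are within an angle $4\theta$ of $\nu'$. Each is a non-negative combination of $\nu$ and $\nu'$ in which the coefficient of $\nu$ is at most $\sin4\theta/\sin\beta\le1$. By (4.4), its product with $x-z'$ is at most $\delta$ on $K'$.

Fix $O(1/\theta)$ directions, with gaps at most $\theta$ between neighbors. The arc of length $4\theta$ contains one of them, say $\alpha$, together with both its rotations through $\theta$. In rectangular coordinates $(u,v)$, with $v$ measured along $\alpha$ and $z'=(u',v')$, we obtain

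$$|u-u'|\sin\theta\le\delta+|v-v'|\qquad\text{for all }(u,v)\in K'.\tag{4.5}$$

The sets $K'$ are nested. So of two cells with the same $\alpha$, one has its point $z'$ in the set $K'$ of the other, and (4.5) applies to the two points. Those points that lie in one horizontal strip of width $\delta$ are therefore confined to a rectangle of length $2\delta/\sin\theta$, which meets $O(1/\theta)$ cells. There are $O(1/\delta)$ strips and $O(1/\theta)$ directions. Hence the cells of the third kind number $O(\delta^{-1}\theta^{-2})=O(A^{-2}\delta^{-2})$.

If $A$ is large and then $\delta$ is small, at most $\varepsilon\delta^{-2}$ cells have been discarded. A remaining cell that meets none of the curves satisfies (4.3) for every $\tau$. In any other remaining cell, measure $v$ along one of the normals occurring there, and $u$ along a unit vector $\tau$ orthogonal to it. Each arc of a curve $\partial K_i$ in the cell is then the graph of a concave function $v=\zeta(u)$ with $|\zeta'|\le\tan4\theta$. By the divergence theorem and an integration by parts, its contribution to $\int_{K_i}\psi_{uu}$ is

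$$-\int\psi_u\,\zeta'\,du=\int\psi\,d\zeta'+\int\psi_v\,(\zeta')^2\,du.\tag{4.6}$$

The variation of $\zeta'$ is at most twice the turning of the arc. So the sum of all the contributions is at most $A\|\psi\|(2+\delta^{-1}\tan^24\theta)$ in absolute value. Since $\theta^2=A^2\delta$, multiplication by $\delta^2$ gives (4.3).

(b) *Construction of the function.*

Let $\varphi\ne0$ be infinitely differentiable with compact support in $|x|<\frac12$, and let $\Phi$ be its periodic extension over $\mathbb Z^2$. Put

$$f(x)=\sum_{k=1}^\infty k!\,\delta_k^2\,\Phi(x/\delta_k).\tag{4.7}$$

Over a distance $t$, the gradient of the $k$th term changes by at most a constant times $k!\min(t,\delta_k)$. By the hypothesis on $\omega$, this is at most $2^{-k}\omega(t)$ for all $t>0$ if $\delta_k$ is small enough. Choose the $\delta_k$ in this way, and so that also $\sum k!\,\delta_k<\infty$ and $\sum_{i>k}i!\,\delta_i^2\le\delta_k^2$. Then $f$ is continuously differentiable and satisfies (4.2).

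Suppose that $f=g^1+\dots+g^m$ on a disc, with quasi-concave terms. On a smaller disc $U$ the terms are bounded. Apply (a) to each of them, with $\varepsilon$ small. For $\delta=\delta_k$ and all large $k$, we find a cell in $U$, with center $z$, in which (4.3) holds for every $g^j$, with a direction $\tau_j$. Let $\mathcal P=\prod_j\partial_{\tau_j}^2$, and consider

$$J=\int f(z+\delta\xi)\,(\mathcal P^2\varphi)(\xi)\,d\xi .$$

Since $\mathcal P^2$ has each $\partial_{\tau_j}^2$ as a factor, (4.3) gives $J=O(\delta^2)$, uniformly in $k$.

On the other hand, the $k$th term of (4.7) contributes $k!\,\delta^2\int(\mathcal P\varphi)^2$ to $J$. This integral is positive and depends continuously on the unit vectors $\tau_j$, so it has a positive lower bound. After two integrations by parts, the earlier terms contribute $O((k-1)!\,\delta^2)$. The later terms contribute $O(\delta^2)$. Hence $J/\delta^2\to\infty$, a contradiction, and the theorem is proved.

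**(3) Domains That Are Not Closed.**

For $n\ge2$, a smooth function on an open convex set need not have a finite decomposition. Let $f=1/(1-|x|^2)$ on the open unit ball, and suppose it is a sum of $m$ quasi-concave functions. For $r<1$ the terms have a common upper bound $M_0$ on $|x|\le r$. Each set $\{g^j>M_0\}$ then lies in a cap cut off by a tangent plane of this smaller ball. If $r$ is close to 1, the $m$ caps miss some radius. On that radius $f\le mM_0$, which is false.

---

3. This is the usual test for a sum of functions of linear forms; see Pinkus [10]. We use a variant of it in the proof of Theorem 4.

## V. ECONOMIC APPLICATIONS

**(1) Production.**

Let a firm choose $n$ activity levels $x\ge0$. It obtains outputs $g^1(x),\dots,g^k(x)$, sells them at given positive prices $p_j$, and bears a cost $c(x)$. Its profit is

$$\pi(x)=\sum_{j=1}^kp_jg^j(x)-c(x).\tag{5.1}$$

Suppose that each output is quasi-concave with positive marginal products, and that the cost is convex with positive marginal costs.

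When $k=n$, these assumptions place no restriction on the shape of a smooth profit function. Let $\pi$ be any function with $\pi(0)=0$ whose gradient is Lipschitz on bounded subsets of the orthant. In the proof of Theorem 1 take $b=(1,\dots,1)$, and keep all coordinates of the $a^j$ above $\frac12$. Then $a^j\cdot x\ge\frac12|x|$ for $x\ge0$. Take $\phi(0)=0$, and enlarge $\phi''$ so that, for $t\ge0$, $\phi'(t)$ exceeds twice the maximum of $|\pi_x|$ on the part of the orthant where $|x|\le2t$. Then

$$g^j(x)=\phi(a^j\cdot x)/p_j,\qquad c(x)=\sum_j\phi(a^j\cdot x)-\pi(x)$$

have all the required properties.

When $k<n$ there is a restriction. If $\pi$ is twice continuously differentiable, its Hessian has at most $k$ positive eigenvalues at each interior point. Otherwise Theorem 2(i) would be contradicted on a slice of dimension $k+1$.

**(2) Welfare Economics.**

Let $x$ be a vector of collective decisions, and let welfare be the sum of the quasi-concave utilities of the households. We do not assume that the utilities are monotonic. If the decisions must be non-negative, every function with locally Lipschitz gradient is the welfare function of $n+1$ households, and $n$ households do not always suffice. If the decisions may have either sign, $3n$ households suffice, and $3n-2$ do not always suffice. These statements resemble Debreu's theorem [4] on the decomposition of excess demand among as many consumers as there are goods. Here, however, the number depends on the sign constraints as well as on the dimension.

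## VI. LOCAL PROPERTIES OF SUMS

Let $D_r$ be the bordered determinant

$$D_r=\begin{vmatrix}0&f_{x_1}&\cdots&f_{x_r}\\ f_{x_1}&f_{x_1x_1}&\cdots&f_{x_1x_r}\\ \vdots&\vdots&&\vdots\\ f_{x_r}&f_{x_rx_1}&\cdots&f_{x_rx_r}\end{vmatrix}.\tag{6.1}$$

Arrow and Enthoven [1, Theorem 4] showed that $f$ is quasi-concave if $D_1,\dots,D_n$ alternate strictly in sign throughout the orthant. Locally, each failure of alternation costs exactly one additional term.

**Theorem 5:** *Let $f$ be twice continuously differentiable near $x^0$, and let $D_1,\dots,D_n$ be non-zero at $x^0$. Let $p$ be the number of indices $r$, $2\le r\le n$, with $D_{r-1}D_r>0$ there. Then $\rho^*(f)=p+1$ on every sufficiently small ball about $x^0$.*

**Proof:** Let $V_r$ be the space of vectors orthogonal to $f_x(x^0)$ whose last $n-r$ coordinates vanish. Since $D_1=-f_{x_1}^2\ne0$, its dimension is $r-1$. Let $\Delta_r$ be the determinant of the Hessian form on $V_r$ in an orthonormal basis, with $\Delta_1=1$. An orthogonal change of the first $r$ coordinates shows that

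$$D_r=-(f_{x_1}^2+\dots+f_{x_r}^2)\,\Delta_r.\tag{6.2}$$

By Jacobi's rule of signs, the Hessian form on $V_n$ has $p$ positive and $n-1-p$ negative eigenvalues. Let $a^1,\dots,a^p\in V_n$ be orthonormal eigenvectors for the positive ones.

If $p\ge1$, the restriction of $f$ to the plane through $x^0$ spanned by these vectors has a strict local minimum at $x^0$. Theorem 2(ii), applied in that plane, gives $\rho^*(f)\ge p+1$. For $p=0$ this bound is trivial.

For the opposite inequality, let $\phi(t)=\varepsilon t+Kt^2$ with $\varepsilon>0$, and put

$$g(x)=f(x)-\sum_{j=1}^p\phi\big(a^j\cdot(x-x^0)\big).\tag{6.3}$$

For large $K$, the form $g_{xx}(x^0)$ is negative definite on $V_n$. This form does not depend on $\varepsilon$. For small $\varepsilon$ it is therefore negative definite on the nearby hyperplane orthogonal to $g_x(x^0)$.

It follows that $g_{xx}-R\,g_xg_x^{\mathsf T}$ is negative definite near $x^0$ for some large $R$. Hence $-e^{-Rg}$ is concave, and $g$ is quasi-concave, on a small ball about $x^0$. Since $\phi$ is increasing near zero, the $p$ terms subtracted in (6.3) are also quasi-concave on such a ball. Thus $\rho^*(f)\le p+1$, and the theorem is proved.
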